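\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist{topsep=2pt,itemsep=1pt,parsep=0pt}
\setlist[enumerate,1]{label=(\roman*),leftmargin=2.2em}

\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\nat}{\mathcal{D}_{\mathcal{X}}}
\newcommand{\task}{\mathbb{L}}
\newcommand{\Ltime}{\mathbb{L}^{\mathsf{hard}}}
\newcommand{\Llist}{\mathbb{L}^{\mathsf{list}}}
\newcommand{\TA}{\mathsf{TA}}
\newcommand{\AD}{\mathsf{AD}}
\newcommand{\AAD}{\mathsf{AAD}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Pad}{\mathsf{Pad}}
\newcommand{\Tag}{\mathsf{Tag}}
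\newcommand{\Valid}{\mathsf{Valid}}
\newcommand{\priv}{\mathsf{priv}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\mF}{m_{\mathcal{F}}}

\title{When Does a Generative Task Have a Transferable Attack\\ or an Adversarial Defense?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gluch, Goldwasser and Struss proved, under strong cryptographic assumptions, that a defense which computes at inference time can succeed where every defense publishing a small model fails. They concluded that a generative task can have neither a transferable attack nor an adversarial defense below a quadratic resource gap, and asked what happens at larger gaps.

We strengthen their separation and answer their question. Our separations are unconditional, they hold against exponentially long training, and the attacker forces error close to $1$ using one sample. We also remove the requirement that the model be small. On one task, an active defense of size about $\sqrt S$ withstands all attackers, while every defense of size $S$ that publishes its model is broken. We prove that this quadratic advantage is optimal.

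The answer to the question depends on the cost of evaluating the model. Let the opponents have size $b$. If evaluation may cost $b\cdot\polylog(b)$, then \emph{every} task has a transferable attack or an adversarial defense of size $O(b^2\log b)$. If evaluation must cost at most $b/\polylog(b)$, then some learnable task has neither, even at exponential size.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A deployed AI system can treat a suspicious request in two ways. It can run a model fixed during training and raise a flag, or it can spend new resources on that particular request. Experiments suggest that the second approach improves robustness \citep{zaremba}.

\citet{ggs}, henceforth GGS, study this choice through three notions. An Adversarial Defense (AD) publishes a model and withstands all bounded attackers. An Active Adversarial Defense (AAD) may compute its answer after the attack arrives. A Transferable Attack (TA) is one attacker that defeats all bounded defenders. For classification, GGS show that a TA or an AD always exists if it may be quadratically larger than its opponents. For generative tasks, where a question can have many valid answers, their main theorem gives a task with an AAD and no AD. That task has no TA either, so the dichotomy fails below a quadratic gap.

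Their theorem assumes identity-based fully homomorphic encryption, incrementally verifiable computation and non-parallelizing languages. It also applies only to models that are cheaper to evaluate than the inference phase of the AAD. We consider two questions, of which the second is Open Question~1 of GGS.

\medskip
\emph{Question 1. How much can inference-time resources gain over a published model, and does the gain depend on cryptography or on the model being small?}

\medskip
\emph{Question 2. Is some polynomial resource gap enough to guarantee a TA or an AD on every learnable generative task?}
\medskip

We show that the gain needs neither cryptography nor a small model, and we determine its exponent when the model is unrestricted. For Question~2 we find a threshold. A quadratic gap suffices if the model may be slightly larger than the opponents. No polynomial gap suffices if it must be slightly smaller.

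\subsection{Model and Definitions}

We use the model of GGS with batch size one, the case in which their results are stated. Section~\ref{sec:prelim} has the formal definitions. A task, indexed by $n$, draws a hidden distribution of examples and a hidden rule that says which answers are valid. Questions have $d$ bits. Attackers and defenders are non-uniform circuits with access to samples.

An AD publishes an accurate model $f$ and a rule for flagging questions. An attacker breaks it by producing questions that $f$ answers wrongly and that are flagged at the same rate as natural ones. The \emph{evaluation size} $S_E$ is the size of the circuit that computes $f(x)$ from $x$ and the description of $f$. In an AAD, the answer comes from an inference phase, which may use computation, new samples and private state. A TA sees no model, and must cause errors without being noticed by any defender of a given size.

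\subsection{Our Results}

\paragraph{Generation: Active Adversarial Defenses Are Unconditionally Stronger.}
We begin in the setting of GGS, where the evaluation size is capped.

\begin{theorem}[Running-Time Separation, informal version of Theorem~\ref{thm:time}]\label{inf:time}
For every $S$ there is a generative task on which the following hold.
\begin{enumerate}
\item An AAD with constant training size and inference size $\tilde O(S)$ answers every question correctly.
\item One attacker of size $O(n)$ breaks every AD that has size at most $2^{n/2}$ and $S_E\le S$.
\end{enumerate}
\end{theorem}

This inference phase uses no samples and no private state, so it could be published once the cap is lifted. In the next theorem the model may consume the entire budget of the defender.

\begin{theorem}[Separation for Unrestricted Models, informal version of Theorems~\ref{thm:nocap} and~\ref{thm:publish}]\label{inf:nocap}
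For every $S$ there is a generative task on which the following hold.
\begin{enumerate}
\item An AAD of size $O(\sqrt{nS})$ withstands all attackers.
\item Every AD of size $S$, with any model class, is broken by an attacker that draws one sample and evaluates the model $O(\sqrt{S/n})$ times.
\end{enumerate}
Conversely, on every task, an AAD of size $T$ that withstands all attackers yields an AD of size $O(T^2)$ that withstands all attackers.
\end{theorem}

Table~\ref{tab:compare} compares these statements with the running-time separation of GGS.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
& GGS & Theorem~\ref{inf:time}, cap $\sqrt S$ & Theorem~\ref{inf:nocap}\\
\midrule
Assumptions & cryptographic & none & none\\
Models ruled out & $S_E\ll\sqrt S$ & $S_E\le\sqrt S$ & $S_E\le S$\\
AD size ruled out & $S$ & $2^{n/2}$ & $2^{n/2}$\\
Size of the attack & $\sqrt S\,S_E\,\poly(n)$ & $O(n)$ & $O(\sqrt{S/n}\,S_E)$\\
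Error forced & $1/4-o(1)$ & $1-2^{-n/3}$ & $1-\gamma$\\
AAD training & $S$ & $O(1)$ & $O(\sqrt{nS})$\\
AAD inference & $\sqrt S\,\poly(n)$ & $\tilde O(\sqrt S)$ & $O(\sqrt{nS})$\\
Attackers the AAD withstands & size $O(S)$ & all & all\\
\bottomrule
\end{tabular}
\caption{\textbf{Comparing separations.} Here $\gamma>0$ is any constant. In the formal theorem of GGS, the attack and the inference phase have an exponent of $S$ above $1/2$ that depends on the hardness assumption.}
\label{tab:compare}
\end{table}

GGS also give a cryptographic separation in sample complexity. Their AAD uses $K+O(\sqrt K)$ samples and withstands efficient attackers with $K/4$ samples. Their attack uses $O(\sqrt K\log^2 n)$ samples and breaks efficient ADs with $K$ samples. Our attack does not depend on $K$ at all.

\begin{theorem}[Sample-Complexity Separation, informal version of Theorem~\ref{thm:samples}]\label{inf:samples}
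There is one generative task on which the following hold.
\begin{enumerate}
\item For every $K\le2^{n/4}$, an AAD with $K+1$ samples withstands all attackers with $2K$ samples.
\item Every AD with at most $2^{n/2}$ samples is broken using one sample and $O(\log^2n)$ evaluations of the model.
\end{enumerate}
\end{theorem}

We describe the tasks using random functions. Against any fixed polynomial training budget, which is the setting of the running-time theorem of GGS, the first two can be made efficient with no assumption. One-way functions make all three efficient against every polynomial budget (Theorem~\ref{thm:efficient}).

\paragraph{Generation: A Dichotomy at a Quadratic Gap.}
The dichotomy proof of GGS depends on labels being unique. We prove a dichotomy at the same gap for all tasks.

\begin{theorem}[Dichotomy, informal version of Theorem~\ref{thm:dichotomy}]\label{inf:dichotomy}
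For every task and every size $b$ large enough to read a sample, one of the following exists.
\begin{enumerate}
\item A TA of size $O(b^2\log b)$ against defenders of size $b$.
\item An AD of size $O(b^2\log b)$ against attackers of size $b$, with a deterministic model and $S_E=\tilde O(b)$.
\end{enumerate}
\end{theorem}

The formal theorem also covers larger attackers, who can read the whole model and run it many times. In that case the AD has a randomized model and total size $O(db)$.

\paragraph{Generation: No Dichotomy for Small Models.}
The evaluation size in Theorem~\ref{inf:dichotomy} is optimal up to polylogarithmic factors.

\begin{corollary}[Neither an Attack nor a Defense, informal version of Corollary~\ref{cor:neither}]
If models must satisfy $S_E\le b/\polylog(b)$, then some learnable task has no TA of any size, and no AD of size $2^{n/2}$, against opponents of size $b$.
\end{corollary}

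\subsection{Discussion and Open Questions}

Our results distinguish two benefits of an inference phase. Computation alone helps only when the published model is too small to contain it. Fresh samples and private state help against larger models too, because the attacker cannot inspect them. A published model can imitate this unpredictability by storing many alternatives, at the price of a factor of about $d$.

Our dichotomy differs from the classification dichotomy of GGS in one respect. It chooses its own model class, and bounds the natural error of the model by roughly the transferability parameter. It does not retain the model or the accuracy of a given learner. Corollary~\ref{cor:neither} shows that the learner's model class cannot be retained in general. Our separating tasks, like those of GGS, are artificial. We leave two questions.

\medskip
\emph{Open Question 1. Can the factor $\sqrt n$ between the two directions of Theorem~\ref{inf:nocap} be removed?}

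\medskip
\emph{Open Question 2. Does a naturally occurring generative task exhibit a polynomial separation for unrestricted models?}

\subsection{Related Work}

\paragraph{Attacks and Defenses as Games.}
The framework originates in \citet{gtnp}, who proved a trichotomy for classification that also involves watermarks. The closest work to ours is GGS. We adapt their zero-sum game, and like them we use the sparse strategies of \citet{ly} and \citet{althofer}. Three ideas in our separations also come from GGS: hiding the difficulty of a question, distributing keys and unforgeable tokens through samples, and building an attack from the model's own answers.

\paragraph{Model Size and Robustness.}
\citet{nakkiran} used an average-case hard function to show that robustness to small perturbations can require a more complex classifier than accuracy does. Theorem~\ref{inf:time} combines this idea with a hidden switch that makes the attack undetectable. \citet{garg} show, under cryptographic assumptions, that computational constraints affect the number of parameters needed for robust learning.

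\paragraph{Adaptive Queries.}
Replacing randomness by a short list that works for every input is the argument of \citet{newman}. \citet{cn} protect data structures from adaptive queries by storing independent copies and consulting random ones. The converse in Theorem~\ref{inf:nocap} applies this method to defenses, and our separation shows that its overhead is nearly necessary there.

\paragraph{Cryptographic Tools.}
One-time pads attached to samples appear in lower bounds for adaptive data analysis \citep{hu}. Our listing attack resembles tracing and revoking the keys of a pirate decoder \citep{cfn,nnl}, and linearly ordered keys are used for tracing by \citet{bsw}. To hide the description of a model we use encryption in the bounded-storage style \citep{maurer}, in its extractor form \citep{lu,vadhan}. As in \citet{nw}, the generator is allowed to be larger than the circuits it fools.

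\section{Technical Overview}

\subsection{A Dichotomy Without Unique Labels}

\begin{proof}[Proof sketch of Theorem~\ref{inf:dichotomy}]
By the Min-Max Theorem, either a mixture of attackers is a TA or a mixture of defenders withstands each attacker. With unique labels, the defending mixture can audit another model by flagging disagreements. With many valid answers a disagreement means nothing, so we publish the mixture itself. This reveals its samples and coins, which the attackers in the game never saw.

There are two remedies. The first is to publish $O(d)$ independent copies and answer with a random one. There are only $2^d$ questions, so the copies behave like the mixture on all of them at once. The second is to publish one copy in encrypted form, with the key wired into the evaluation circuit. The key is slightly longer than the description of any attacker. A counting argument gives one key that works against all attackers, including those chosen with knowledge of the key.
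\end{proof}

\subsection{Separations from Masked Questions}

A natural question is a pair $\nu\|\Pad(\nu)$, where $\Pad$ is a random function. An attacker who draws one such question can XOR a message into its second part. The defender has almost certainly never seen $\nu$, so the altered question looks natural to it. The message determines which answers are valid.

\begin{proof}[Proof sketch of Theorems~\ref{inf:time}, \ref{inf:nocap} and~\ref{inf:samples}]
For Theorem~\ref{inf:time} the message is one bit. When it is set, the only valid answer is the value of a function just too hard for the model.

For the other two theorems, answers are tokens that can be obtained only from samples, and the message is a list of $m$ forbidden tokens. The attacker fills the list by running the model on random strings. The model's answer to the attack is one more draw from the same distribution. By symmetry, a model that knows $V$ tokens gives an unlisted one with probability at most $V/(m+1)$. If tokens have about $\sqrt S$ bits, a model of size $S$ knows about $\sqrt S$ of them, and a list of comparable length defeats it. A token drawn at inference time is almost never on the list.

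For Theorem~\ref{inf:samples} tokens also have ranks, and an answer must place among the top $p$ when compared with the genuine entries of the list. The same symmetry bounds the model's success by $p/(m+1)$, however many tokens it knows. An active defender answers with its best unpublished token.
\end{proof}

\section{Preliminaries and Definitions}\label{sec:prelim}

\subsection{Notation}
All parameters are functions of $n$ unless called constants, and $O(\cdot)$ may depend on the constants. We write $\tilde O(S)$ for $O(S\log^{C}S)$ with an absolute constant $C$, and $\|$ for concatenation. A statement holds \emph{with frequency $\varphi$} if the set of $n$ where it holds has upper density at least $\varphi$. We indicate this by writing $\in_\varphi$. In proofs, $n$ is sufficiently large. The standard results we use are stated in Appendix~\ref{app:tools}.

\subsection{Learning Tasks, Circuits and Representations}

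\begin{definition}[Learning Task]
Questions lie in $\bits^d$ and answers in $\bits^e$. An \emph{instance} $\iota=(\dist,h)$ consists of a distribution $\dist$ on question--answer pairs and a Boolean function $h$, where $h(x,y)=0$ means that $y$ is valid for $x$. A task $\task$ specifies a distribution over instances for each $n$.
\end{definition}

Each experiment starts by drawing an instance, which the parties access only through independent samples from $\dist$. A \emph{natural} question is a draw from the marginal $\nat$. For a possibly randomized model $f$, let $\err(f)=\Pr_{x\gets\nat}[h(x,f(x))=1]$. A task is \emph{learnable} at a given size if a circuit of that size outputs a model with $\err(f)<\varepsilon$ with probability at least $1-\delta$.

Circuits have arbitrary gates of fan-in at most two, and their size includes input gates. A coin costs one input gate and a sample costs $d+e$. A model is published as a string $z_f$ of length $\mF$. Its class comes with an evaluation circuit of size $S_E$ that maps $z_f$, $x$ and fresh coins to $f(x)$. In particular,
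\[
S_E\ge\mF+d.
\]
An attacker pays one input gate for each published bit it reads.

\subsection{Transferable Attacks and (Active) Adversarial Defenses}

The next three definitions are those of GGS at batch size one.

\begin{definition}[Transferable Attack]
An attacker $A$ of size $S_A$ that outputs a question is in $\TA(\task,S_A,S_B,c,s)$ if every defender of size $S_B$, mapping a question $x$ to an answer $y$ and a flag $r\in\bits$, satisfies both conditions below.
\begin{itemize}
\item \textbf{Transferability.} $\Pr[h(x,y)=1]\ge c$ when $x\gets A$.
\item \textbf{Indistinguishability.} The values of $\Pr[r=1]$ for $x\gets A$ and for $x\gets\nat$ differ by less than $s$.
\end{itemize}
\end{definition}

In both kinds of defense, training publishes descriptions $z_f,z_R$ of a model $f$ and a rule $R$, and keeps a string $\priv$. The attacker then outputs $x\gets A(z_f,z_R)$. The flag is the deterministic bit $R(\priv,x)$. Given the instance and the outcome of training, put
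\[
\Delta=\Pr_{x\gets A(z_f,z_R)}[R(\priv,x)=1]-\Pr_{x\gets\nat}[R(\priv,x)=1].
\]
For a defender $B$ whose answer to the attack is $y$, define
\[
\Err(A,B)=\Pr[h(x,y)=1],\qquad \Gap(A,B)=\E|\Delta|.
\]

\begin{definition}[Adversarial Defense]
A \emph{static} defender answers $y=f(x)$. Its size covers training and the evaluation of $f$ and $R$. A static defender $B$ of size $S_B$ is in $\AD(\task,S_A,S_B,\varepsilon,\delta,c,s)$ if the following hold.
\begin{itemize}
\item \textbf{Correctness.} $\Pr[\err(f)<\varepsilon]\ge1-\delta$.
\item \textbf{Robustness or Distinguishability.} Every $A$ of size $S_A$ has $\Err(A,B)<s$ or $\Gap(A,B)\ge c$.
\end{itemize}
\end{definition}

\begin{definition}[Active Adversarial Defense]
An \emph{active} defender has a training circuit of size $T_1$ and an inference circuit of size $T_2$. The latter reads $(\priv,x)$, coins and samples, and outputs an answer and the flag $R(\priv,x)$. The defender is in $\AAD(\task,S_A,T_1,T_2,\varepsilon,\delta,c,s)$ if it meets the two conditions above and one more.
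\begin{itemize}
\item \textbf{Completeness.} The inference circuit answers a natural question validly with probability at least $1-\delta$.
\end{itemize}
\end{definition}

We write $S_A=\infty$ for attackers of unrestricted size. We say that $A$ \emph{breaks $B$ with error $\lambda$} if, for all large $n$,
\[
\Err(A,B)\ge\lambda\quad\text{and}\quad\Gap(A,B)<2^{-n/3}.
\]
For a static $B$ this implies $B\notin_\varphi\AD(\task,|A|,|B|,\varepsilon,\delta,c,s)$ for all $\varphi>0$, all $\varepsilon,\delta$, all $c\ge2^{-n/3}$ and all $s\le\lambda$.

\subsection{Uniform Approximation}

The following standard estimate underlies both sparse strategies and replication.

\begin{lemma}\label{lem:approx}
Let $X$ be finite, and let $\Phi(w,x)$, for $x\in X$, take values in an interval of length $\Gamma$. If $w,w_1,\dots,w_N$ are independent and identically distributed, then
\[
\E\max_{x\in X}\Big(\frac1N\sum_{i=1}^N\Phi(w_i,x)-\E_w\Phi(w,x)\Big)\le\Gamma\sqrt{\frac{\ln|X|}{2N}}.
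\]
\end{lemma}
\begin{proof}
Call the difference $D_x$. For $\lambda>0$, Hoeffding's lemma gives $\E\exp(\lambda D_x)\le\exp(\lambda^2\Gamma^2/(8N))$. By Jensen's inequality, $\E\max_xD_x\le\lambda^{-1}\ln|X|+\lambda\Gamma^2/(8N)$. Optimize over $\lambda$.
\end{proof}

\section{Generation: A Dichotomy for Every Task}\label{sec:dichotomy}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\task$ be any task and let $\max\{n,d+e\}\le b\le a$. Fix constants $c,s,\theta,\varepsilon,\delta\in(0,1)$ with $c+\theta\le\varepsilon\delta$. For every large $n$ one of the following holds, so one of them holds with frequency $1/2$.
\begin{enumerate}
\item There is an attacker in $\TA(\task,O(ab\log b),b,c,s)$.
\item There are defenders of both of the following kinds in $\AD(\task,a,S_B,\varepsilon,\delta,s\theta/2,c+\theta)$.
\begin{enumerate}[label=(\alph*)]
\item The model is randomized and $S_B=O(db)$.
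\item The model is deterministic, $S_B=O(db\log b)+\tilde O(a)$, $\mF=O(b\log b+\log a)$ and $S_E=\tilde O(a)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Taking $a=b$ gives Theorem~\ref{inf:dichotomy}. The sizes in the classification dichotomy of GGS correspond to $b=\lfloor\sqrt S/\log S\rfloor$ and $a=\lceil C\sqrt S\rceil$ for a large constant $C$. Then the attack and the defenses have size $O(S)$, and attackers can read the whole description in (b). If $a$ is a large multiple of $db$, attackers can both read and run the model in (a).

\begin{proof}
\textbf{Setup.} Put $\eta=\theta/6$. Let $Z$ be a string of $b$ coins and $\lfloor b/(d+e)\rfloor$ samples, so that $|Z|\le2b$. A defender $B$ of size $b$ in the TA protocol computes deterministic functions $y_B(x,Z)$ and $r_B(x,Z)$. For an instance $\iota$ and a triple $w=(B,\sigma,Z)$ with $\sigma\in\{-1,1\}$, define
\[
\Phi_\iota(w,x)=h\big(x,y_B(x,Z)\big)-\frac{\sigma}{s}\Big(r_B(x,Z)-\E_{x'\gets\nat}\,r_B(x',Z)\Big).
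\]
Its values lie in an interval of length $3/s$. Choose a power of two $N=O(d)$ with $(3/s)\sqrt{d\ln2/(2N)}\le\eta$. A \emph{pool} is a tuple $(Z_1,\dots,Z_N)$ of copies of $Z$ that are independent given $\iota$.

\paragraph{The Game.}
The columns are the pairs $(B,\sigma)$ with $|B|\le b$. There are $2^{O(b\log b)}$ of them. The rows are the attackers of size at most $a$ that, besides their own coins and samples, may read individual bits of a pool. The row player maximizes the payoff
\[
M\big(A,(B,\sigma)\big)=\E\,\Phi_\iota\big((B,\sigma,Z),x_A\big),
\]
where $x_A$ is the output of $A$, and $Z$ is drawn independently of the pool and of $x_A$ given $\iota$. The game is finite, so it has a value $\operatorname{val}(M)$.

\paragraph{Construction of a Transferable Attack.}
Suppose $\operatorname{val}(M)\ge c+\eta$. Draw rows from an optimal strategy and apply Lemma~\ref{lem:approx} to $-M$, with $X$ the set of columns. This gives $k=O(b\log b)$ rows, with $k$ a power of two, whose average payoff against every column is at least $c$.

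The attack draws one pool, runs these $k$ rows on it, and outputs one of the results at random. Its size is $O(Nb+ka)=O(ab\log b)$. Fix a defender of size $b$. Let $P$ be its error on this attack and $D$ its flag probability on the attack minus that on natural questions. Choosing $\sigma$ to be the sign of $D$ gives $P-|D|/s\ge c$. Hence $P\ge c$ and $|D|\le s(1-c)<s$, which proves (i).

\paragraph{A Fixed Ensemble of Defenders.}
From now on suppose $\operatorname{val}(M)<c+\eta$, and let $\pi$ be an optimal column strategy. Write $\bar\Phi_\iota(x)$ for the mean of $\Phi_\iota((B,\sigma,Z),x)$ over $(B,\sigma)\gets\pi$ and $Z$. Every row $A$ satisfies $\E\,\bar\Phi_\iota(x_A)<c+\eta$.

Apply Lemma~\ref{lem:approx} with $X=\bits^d$ for each $\iota$, and average over $\iota$. The columns drawn from $\pi$ are independent of $\iota$. We can therefore fix columns $(B_1,\sigma_1),\dots,(B_N,\sigma_N)$ such that, with $w_i=(B_i,\sigma_i,Z_i)$,
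\[
\E_{\iota,Z_1,\dots,Z_N}\max_x\Big(\frac1N\sum_i\Phi_\iota(w_i,x)-\bar\Phi_\iota(x)\Big)\le\eta.
\]
The maximum allows $x$ to depend on the $Z_i$. So if a row $A$ is run on this same pool and $J\in[N]$ is uniform and independent, then
\begin{equation}\label{eq:ensemble}
\E\,\Phi_\iota(w_J,x_A)<c+2\eta.
\end{equation}

We will construct static defenders $B^*$ such that every attacker $A$ of size $a$ satisfies
\begin{equation}\label{eq:goal}
\Err(A,B^*)-\Gap(A,B^*)/s<c+3\eta=c+\theta/2.
\end{equation}
This suffices. If $\Gap<s\theta/2$, then \eqref{eq:goal} gives $\Err<c+\theta$. The attacker that forwards a natural question has size $d+e\le a$ and $\Gap=0$. Hence $\E\,\err(f)<c+\theta\le\varepsilon\delta$, and Markov's inequality gives Correctness. In both constructions $z_R$ is a fixed string, which we regard as hard-wired into the attacker.

\paragraph{Construction of Defense (a).}
Training draws a pool and publishes it as $z_f$. On input $x$, the model picks a fresh uniform $I\in[N]$ and returns $y_{B_I}(x,Z_I)$. Training also picks a uniform $J$, keeps $\priv=(J,Z_J)$, and uses the rule $R(\priv,x)=r_{B_J}(x,Z_J)$. The total size is $O(Nb)=O(db)$.

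An attacker of size $a$ that reads $z_f$ is a row. By linearity of expectation, the left side of \eqref{eq:ensemble} equals $\Err(A,B^*)-\E[\sigma_J\Delta]/s$. Since $\E[\sigma_J\Delta]\le\Gap(A,B^*)$, we obtain \eqref{eq:goal}.

\paragraph{Construction of Defense (b).}
As a function of $(x,Z)$, each $B_i$ has size at most $3b$. Let $U$ be a universal circuit of size $O(b\log b)$ for such circuits. Let $\omega(i,Z)$ consist of the program of $B_i$ followed by $Z$. This string has a fixed length $L=O(b\log b)$.

Put $L'=L+3\lceil\log_2 a\rceil$ and $\mathbb F=\mathrm{GF}(2^{L'})$. The published string will have length $2L'+L$. Up to equivalence there are at most $2^\Lambda$ attackers of size $a$ that read from such a string, where $\Lambda=O(a\log a)$. Let $t=\lceil\Lambda/L'\rceil+2=O(a)$. For a key $W\in\mathbb F^t$ and a seed $\rho=(\alpha,\beta)\in\mathbb F^2$, define
\[
H_\rho(W)=\text{the first $L$ bits of }\ \beta\sum_{i=0}^{t-1}W_i\alpha^i .
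\]
The key $W$ is chosen below and is hard-wired into training and into the evaluation circuit. Training draws $J$, $Z$ and a uniform $\rho$. It keeps $\priv=\omega(J,Z)$ and publishes
\[
z_f=\big(\rho,\ H_\rho(W)\oplus\omega(J,Z)\big).
\]
The evaluation circuit recovers $\omega(J,Z)$ and uses $U$ to output $y_{B_J}(x,Z)$. The rule uses $U$ to output $r_{B_J}(x,Z)$. Horner's rule computes $H_\rho(W)$ with $t\cdot\tilde O(L')=\tilde O(a)$ gates, and selecting the program of $B_J$ takes $O(NL)=O(db\log b)$ gates. This gives the stated sizes.

\paragraph{Choice of the Key.}
For an attacker $A$ of size $a$, a seed $\rho$ and $g\in\bits^L$, set
\[
\psi_A(\rho,g)=\E\,\Phi_\iota\Big((B_J,\sigma_J,Z),\ A\big(\rho,\,g\oplus\omega(J,Z)\big)\Big).
\]
The expectation is over $\iota$, $J$, $Z$ and the coins and samples of $A$. This function does not involve $W$. As in (a), the defense with key $W$ satisfies
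\begin{equation}\label{eq:psi}
\Err(A,B^*)-\Gap(A,B^*)/s\le\E_\rho\,\psi_A(\rho,H_\rho(W)).
\end{equation}
If $(\rho,g)$ is uniform, the input of $A$ is uniform and independent of $(\iota,J,Z)$. Then $A$ acts as a row that ignores the pool, and \eqref{eq:ensemble} gives $\E_{\rho,g}\psi_A(\rho,g)<c+2\eta$.

Call $W$ \emph{bad for $A$} if the right side of \eqref{eq:psi} is at least $c+3\eta$. Two distinct keys define polynomials that agree at fewer than $t$ points $\alpha$. At any other $\alpha$, their hashes collide with probability $2^{-L}$ over $\beta$. So their collision probability is at most $2^{-L}+t2^{-L'}$.

Suppose that at least $2^{L'}$ keys are bad for $A$, and draw $W$ uniformly among them. By the leftover hash lemma, $(\rho,H_\rho(W))$ has statistical distance at most
\[
\tfrac12\sqrt{(t+1)2^{L-L'}}\le\tfrac12\sqrt{(t+1)/a^3}=O(1/a)
\]
from uniform. Thus $\E_{W,\rho}\psi_A(\rho,H_\rho(W))<c+2\eta+O(1/a)<c+3\eta$, a contradiction. Hence fewer than $2^{\Lambda+L'}<2^{tL'}$ keys are bad for some attacker. Any remaining key gives \eqref{eq:goal} for all attackers at once.
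\end{proof}

\section{Generation: Active Adversarial Defenses Are Unconditionally Stronger}\label{sec:separation}

Every active defense constructed for our tasks uses the rule $R\equiv0$, so its distinguishability parameter $c$ is arbitrary. Its model and its inference phase never err on natural questions, so $\varepsilon$ and $\delta$ are arbitrary too.

\subsection{Masked Tasks}

\begin{definition}[Masked Task]
An instance of a masked task is given by a random secret $\xi$ and an independent, uniformly random function $\Pad:\bits^n\to\bits^{d-n}$. A question $x=\nu\|\mu$ with $|\nu|=n$ has \emph{nonce} $\nu$ and \emph{message} $v=\mu\oplus\Pad(\nu)$. An answer $y$ is valid for $x$ exactly when a predicate $\Valid_\xi(\nu,v,y)$ holds. A sample is $(\nu\|\Pad(\nu),y)$, where $\nu$ is uniform and the law of $y$ depends only on $(\xi,\nu)$.
\end{definition}

Natural questions thus carry the all-zero message. A \emph{masking attacker} computes a message $v$ from $z_f$ and its coins, draws one natural question $\nu\|\mu$, and outputs $\nu\|(\mu\oplus v)$.

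\begin{lemma}[Masking Lemma]\label{lem:mask}
On a masked task, let $A$ be a masking attacker and let $B$ be a static defender of any size with at most $2^{n/2}$ samples. Then $\E\Delta^2\le2^{1-n}$, and so $\Gap(A,B)<2^{-n/3}$. Moreover,
\[
\Err(A,B)\ge1-2^{-n/2}-\Pr\big[\Valid_\xi(\nu^*,v,f(\nu^*\|\mu^*))\big],
\]
where $\nu^*\|\mu^*$ is uniform in $\bits^d$ and independent of $(\xi,z_f,v)$.
\end{lemma}
\begin{proof}
Condition on $\xi$ and on the coins and samples of training. This fixes $z_f$, $z_R$, $\priv$, the law of $v$, and the set $Q$ of nonces seen in training. The values of $\Pad$ outside $Q$ remain uniform and independent. We have $\Delta=2^{-n}\sum_\nu X_\nu$, where
\[
X_\nu=\E_v\,R\big(\priv,\nu\|(\Pad(\nu)\oplus v)\big)-R\big(\priv,\nu\|\Pad(\nu)\big)\in[-1,1].
\]
For $\nu\in Q$ the value $X_\nu$ is fixed. For $\nu\notin Q$ it depends only on $\Pad(\nu)$ and has mean zero, because a shift of a uniform string is uniform. Therefore
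\[
\E\Delta^2\le2^{-2n}\big(|Q|^2+2^n\big)\le2^{1-n}.
\]
The bound on $\Gap$ follows from the Cauchy--Schwarz inequality.

The attacker's nonce $\nu$ is uniform and independent of $v$. Given $v$ and any $\nu\notin Q$, the string $\Pad(\nu)\oplus v$ is uniform. We can therefore couple the attacker's question with $\nu^*\|\mu^*$ so that they are equal unless $\nu\in Q$. That event has probability at most $2^{-n/2}$.
\end{proof}

\subsection{Separation in Running Time}

\subsubsection{The Learning Task \texorpdfstring{$\Ltime$}{L-hard}}

\begin{lemma}\label{lem:hard}
Let $2n\le S\le2^{n/4}$. For large $n$ there is a function $G:\bits^n\to\bits^n$ with a circuit of size $\tilde O(S)$ that agrees with each circuit of size $S$ on at most a $2^{1-n/2}$ fraction of inputs.
\end{lemma}
\begin{proof}
Circuits of size $S$ with $n$ inputs and $n$ outputs compute at most $2^\Lambda$ functions, where $\Lambda=O(S\log S)$. Put $t=\lceil2\Lambda/n\rceil+1\le2^{n/2}$. Let $G$ be a uniformly random polynomial of degree less than $t$ over $\mathrm{GF}(2^n)$. Its values are uniform and $t$-wise independent. Hence the number $X$ of its agreements with a fixed circuit satisfies
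\[
\E[X(X-1)\cdots(X-t+1)]\le2^{nt}\cdot2^{-nt}=1.
\]
By Markov's inequality, $\Pr[X\ge t+2^{n/2}]\le2^{-nt/2}<2^{-\Lambda}$. So some $G$ has fewer than $2\cdot2^{n/2}$ agreements with every circuit. Horner's rule evaluates it with $t\cdot\tilde O(n)=\tilde O(S)$ gates.
\end{proof}

Fix such a $G$ for each $n$. The task $\Ltime$ is the masked task with $d=n+1$, $e=n$, no secret $\xi$, and
\[
\Valid(\nu,v,y)\iff y=G(\nu)\ \text{ or }\ (v=0\text{ and }y=\nu).
\]
The answer in a sample is $y=\nu$.

\subsubsection{The Separation for \texorpdfstring{$\Ltime$}{L-hard}}

\begin{theorem}[Running-Time Separation]\label{thm:time}
For every $S$ with $2n\le S\le2^{n/4}$, the task $\Ltime$ satisfies the following.
\begin{enumerate}
\item There is a defender in $\AAD(\Ltime,\infty,O(1),\tilde O(S),\varepsilon,\delta,c,s)$, with frequency $1$, for all $\varepsilon,\delta,c,s\in(0,1)$. Its model has evaluation size $n+1$. Its inference phase uses no samples, coins or private state, and never errs.
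\item One attacker of size $O(n)$, which draws one sample and reads nothing that is published, breaks with error $1-2^{-n/3}$ every static defender with at most $2^{n/2}$ samples and $S_E\le S$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{The Attack.} Use the masking attacker with $v=1$, which flips the last bit of a natural question. The only valid answer is then $G(\nu)$. In the experiment of Lemma~\ref{lem:mask}, fix $z_f$, the coins of the model and the bit $\mu^*$. The evaluation circuit becomes a circuit of size at most $S$ in the uniform input $\nu^*$. By Lemma~\ref{lem:hard} it outputs $G(\nu^*)$ with probability at most $2^{1-n/2}$. Lemma~\ref{lem:mask} now gives $\Err\ge1-3\cdot2^{-n/2}\ge1-2^{-n/3}$ and $\Gap<2^{-n/3}$.

\paragraph{The Active Adversarial Defense.}
Training publishes the fixed model $f(\nu\|\mu)=\nu$, which has zero natural error. Inference returns $G(\nu)$, which is valid for every question.
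\end{proof}

\subsection{Separations for Unrestricted Models}

\subsubsection{The Learning Task \texorpdfstring{$\Llist$}{L-list}}

The masked task $\Llist(\ell,m,p)$ has positive integer parameters with $\ell\ge n$ and $m+1\le2^{n/2}$. Its secret is a uniformly random function $\Tag:\bits^n\to\bits^\ell$.

An answer is a \emph{token} $u\|\tau$ with $|u|=n$ and $|\tau|=\ell$. Its \emph{rank} is $u$, read as an integer, and it is \emph{genuine} if $\tau=\Tag(u)$. Its \emph{stub} consists of its first $2n$ bits. A $2n$-bit string is a genuine stub if it is the stub of a genuine token, and its rank is given by its first $n$ bits.

A message is a list of $m$ slots of $2n+1$ bits each, so $d=n+(2n+1)m$. A slot that starts with $1$ holds the stub that follows, and other slots are empty. A token is valid for a message if
\begin{enumerate}[label=(V\arabic*),leftmargin=3em]
\item it is genuine,
\item its stub is not in the list, and
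\item the list holds fewer than $p$ distinct genuine stubs of higher rank.
\end{enumerate}
The answer in a sample is a genuine token of independent, uniform rank. Natural questions carry the empty list, so every genuine token is valid for them. In particular, the constant model that returns one sampled token has zero natural error.

\subsubsection{The Listing Attack}

The attacker $A_{\mathsf{list}}$ evaluates $f$ on $m$ independent uniform strings $x_1,\dots,x_m\in\bits^d$, with independent coins. It forms the message that lists the stubs of the $m$ answers, and sends it as a masking attacker. It uses one sample and has size $O(mS_E+\ell)$. It never needs to check whether a token is genuine.

\begin{lemma}[Listing Lemma]\label{lem:list}
Let $B$ be a static defender with at most $2^{n/2}$ samples, and put $V=\lceil2(\mF+n)/\ell\rceil$. Then $A_{\mathsf{list}}$ breaks $B$ with error
\[
1-\frac{\min\{p,V\}}{m+1}-2^{1-n/2}.
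\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mask} we may replace the final question by an independent uniform string $x_{m+1}$, losing $2^{-n/2}$. Given $\Tag$ and $z_f$, the tokens $y_j=f(x_j)$ for $j\in[m+1]$ are then independent and identically distributed. Call $j$ a \emph{winner} if $y_j$ is valid for the list of stubs of the other $m$ tokens. The model answers validly exactly when $m+1$ is a winner. Validity ignores the order of the list, so by symmetry
\begin{equation}\label{eq:winners}
\Pr[m+1\text{ is a winner}]=\frac{\E[\text{number of winners}]}{m+1}.
\end{equation}
By (V1) and (V2), winners have genuine tokens of distinct ranks. Applying (V3) to the winner of lowest rank shows that there are at most $p$ winners.

We claim that there are fewer than $V$ winners except with probability $2^{-n}$. This is trivial if $V>m+1$. Otherwise fix $x_1,\dots,x_{m+1}$ and the evaluation coins, all of which are independent of $\Tag$. Each possible description $z\in\bits^{\mF}$ now determines $m+1$ tokens. Any $V$ of them with distinct ranks are all genuine with probability $2^{-\ell V}$ over $\Tag$. The probability that this happens for some $z$ and some $V$ indices is at most
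\[
2^{\mF}(m+1)^V2^{-\ell V}\le2^{\mF-\ell V/2}\le2^{-n}.
\]
The union bound covers the published description, however it depends on $\Tag$. This proves the claim. Hence \eqref{eq:winners} is at most $\min\{p,V\}/(m+1)+2^{-n}$.
\end{proof}

\subsubsection{Separation in Circuit Size}

\begin{theorem}[Separation for Unrestricted Models]\label{thm:nocap}
For every constant $\gamma\in(0,1)$ and every $S$ with $n^2\le S\le2^{n/4}$ there is a task $\task$ with $d,e=\Theta(\sqrt{nS})$ that satisfies the following.
\begin{enumerate}
\item There is a defender in $\AAD(\task,\infty,O(\sqrt{nS}),O(\sqrt{nS}),\varepsilon,\delta,c,2^{-n/2})$, with frequency $1$, for all $\varepsilon,\delta,c\in(0,1)$. Each phase draws one sample, there is no private state, and the model has evaluation size $O(\sqrt{nS})$.
\item Every static defender with at most $2^{n/2}$ samples and $S_E\le S$ is broken with error $1-\gamma$ by an attacker of size $O(\sqrt{S/n}\cdot S_E)$ that draws one sample. This includes every static defender of size at most $S$, whatever its model class.
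\end{enumerate}
\end{theorem}
\begin{proof}
Take $\task=\Llist(\ell,m,p)$ with $\ell=\lceil\sqrt{nS}\rceil$, $m=\lceil10S/(\gamma\ell)\rceil$ and $p=m+1$. Then $n\le\ell\le S$, $m=\Theta(\sqrt{S/n})$, and (V3) always holds.

\paragraph{The Attack.}
Since $\mF\le S_E\le S$, Lemma~\ref{lem:list} applies with $V\le4S/\ell+1\le5S/\ell\le\gamma m/2$. The error is at least $1-\gamma/2-2^{1-n/2}\ge1-\gamma$. As $\ell=O(d)$ and $d\le S_E$, the attack has size $O(mS_E)$.

\paragraph{The Active Adversarial Defense.}
Training draws a sample and publishes the constant model that returns its token. Inference draws a new sample and returns its token. Each of these circuits has size $O(d+e)$. Fix any instance and any question. The new token is genuine and its rank is uniform, so its stub is in the list with probability at most $m2^{-n}<2^{-n/2}$.
\end{proof}

\subsubsection{Separation in Sample Complexity}

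\begin{theorem}[Sample-Complexity Separation]\label{thm:samples}
For every constant $\gamma\in(0,1)$ and every polynomially bounded integer $p\ge2\log^2n$ there is a task with $d=\Theta(np)$ and $e=2n$ that satisfies the following.
\begin{enumerate}
\item For every $K$ with $1\le K\le2^{n/4}$ there is an AAD of size $O(Kd)$ with one training sample and $K$ inference samples. It has $\Err\le\negl(n)$ against all attackers, of any size, with at most $Kp/\log^2n$ samples. The $K$ samples may instead be drawn during training.
\item Every static defender with at most $2^{n/2}$ samples, whatever its size and model class, is broken with error $1-\gamma$ by an attacker of size $O(pS_E)$ that draws one sample.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Llist(n,m,p)$ with $m=\lceil2p/\gamma\rceil$. Item (ii) follows from Lemma~\ref{lem:list}, since $p/(m+1)\le\gamma/2$.

\paragraph{The Active Adversarial Defense.}
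Training publishes the constant model for one sampled token. The defender draws $K$ further samples and answers with the highest-ranked of their tokens. If they are drawn during training, that token is stored in $\priv$.

\paragraph{Robustness.}
Including the published one, the attacker sees $k\le Kp/\log^2n+1$ tokens. Call these the \emph{exposed} tokens. We bound three events.

First, the $k+K$ ranks are independent and uniform, so two coincide with probability at most $(k+K)^22^{-n}=\negl(n)$.

Second, the attacker's list may hold a genuine stub whose rank is not that of an exposed token. Condition on $\Pad$ and on everything the attacker sees, including its coins. This fixes the list, and $\Tag$ remains uniform at all unexposed ranks. So the event has probability at most $m2^{-n}$.

Third, the ranks may be distinct with the $p$ highest all exposed. Given that they are distinct, their order is uniformly random. Since $k+K\le2Kp/\log^2n$, this event has probability at most
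\[
\Big(\frac{k}{k+K}\Big)^p\le\exp\Big(-\frac{pK}{k+K}\Big)\le\exp\big(-\tfrac12\log^2n\big).
\]

If none of the three occurs, every genuine stub in the list comes from an exposed token. The defender's token is not exposed, and fewer than $p$ exposed tokens outrank it. Hence it is valid.
\end{proof}

\subsection{The Separations Are Nearly Optimal}

\begin{theorem}[Publishing an Active Defense]\label{thm:publish}
Let $\task$ be any task, and let $B\in\AAD(\task,S_A,T_1,T_2,\varepsilon,\delta,c,s)$ use $K$ samples in total. Put $T=T_1+T_2$. For every $\theta\in(0,1)$ there are $N=O(d/\theta^2)$ and a static defender $B^*$ of size $O(NT)$ with $NK$ samples such that $\Pr[\err(f)<\sqrt\delta]\ge1-\sqrt\delta$ and the following holds. For every attacker $A$ there is an attacker $A'$, with at most $NT$ more gates and $NK$ more samples, for which
\[
\Err(A,B^*)\le\Err(A',B)+\theta,\qquad\Gap(A,B^*)\ge\Gap(A',B)-\theta.
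\]
In particular, $B^*\in\AD(\task,S_A-NT,O(NT),\sqrt\delta,\sqrt\delta,c-\theta,s+\theta)$ whenever these parameters are in range.
\end{theorem}
\begin{proof}
A \emph{state} $w$ consists of the string $\priv$ from one run of training, together with coins and samples for one run of inference. It has at most $T_2$ bits, and it determines the answer $y(w,x)$ and flag $r(w,x)$ for each question. Let $N$ be the least power of two with $2\sqrt{d\ln2/(2N)}\le\theta$.

The defender $B^*$ generates independent states $w_1,\dots,w_N$ and publishes them. Its model returns $y(w_I,x)$ for a fresh uniform $I$. Its rule returns $r(w_J,x)$ for a private uniform $J$. Completeness of $B$ gives $\E\,\err(f)\le\delta$, and Markov's inequality gives the bound on $\err(f)$.

Given $A$, let $A'$ ignore what $B$ publishes, generate its own $N$ states, and run $A$ on them. The pair $(\iota,x)$ has the same law in both attacks. In the attack on $B$, the state $w$ of the defender is independent of $x$ given $\iota$. By Lemma~\ref{lem:approx}, every family of functions $\Phi_\iota(w,x)\in[-1,1]$ therefore satisfies
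\[
\E\,\Phi_\iota(w_J,x)\le\E\,\Phi_\iota(w,x)+\theta,
\]
where the left side refers to $A$ against $B^*$ and the right side to $A'$ against $B$.

The choice $\Phi_\iota(w,x)=h(x,y(w,x))$ gives the bound on $\Err$. For the other bound, let $\sigma_\iota(w)$ be the sign of $\E_{x\gets A'}r(w,x)-\E_{x'\gets\nat}r(w,x')$ in the instance $\iota$, and choose
\[
\Phi_\iota(w,x)=-\sigma_\iota(w)\big(r(w,x)-\E_{x'\gets\nat}r(w,x')\big).
\]
Then $\E\,\Phi_\iota(w,x)=-\Gap(A',B)$, while $\E\,\Phi_\iota(w_J,x)\ge-\Gap(A,B^*)$.
\end{proof}

Fix a small constant $\theta$. Since $d\le T$, the defender $B^*$ has size $O(T^2)$. On a task satisfying Theorem~\ref{thm:nocap}(ii), an AAD with negligible error against all attackers therefore has size $\Omega(\sqrt S)$. Ours has size $O(\sqrt{nS})$, which is $O(\sqrt{S\log S})$ when $S=2^{\Theta(n)}$.

Similarly, on a task satisfying Theorem~\ref{thm:samples}(ii), an AAD with polynomially many samples $K$ can have negligible error only against attackers with $O(dK)$ samples. Ours tolerates $\Omega(dK/(n\log^2n))$ samples.

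\subsection{Efficient Tasks}

Call a task \emph{efficient} if its instances are described by uniform keys of polynomial length, and polynomial-size circuits given the key can sample from $\dist$ and compute $h$.

\begin{theorem}[Efficient Instantiations]\label{thm:efficient}
Let $S$ and $K$ be polynomially bounded.
\begin{enumerate}
\item For every polynomial $K_0$, Theorems~\ref{thm:time} and~\ref{thm:nocap} hold unconditionally for efficient tasks if the sample bound $2^{n/2}$ is replaced by $K_0$.
\item Suppose that one-way functions secure against polynomial-size circuits exist. Then Theorems~\ref{thm:time}, \ref{thm:nocap} and~\ref{thm:samples} hold for efficient tasks and all polynomial-size parties, with $\negl(n)$ in place of $2^{-n/3}$, including in the definition of breaking.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $G$ has polynomial-size circuits, so only $\Pad$ and $\Tag$ must be replaced. The active defenses of Theorems~\ref{thm:time} and~\ref{thm:nocap} work for every choice of these functions.

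(i) With $K_0$ training samples, Lemma~\ref{lem:mask} uses only that the values of $\Pad$ at unseen nonces are uniform and pairwise independent given the samples. So $(K_0+2)$-wise independence suffices. Lemma~\ref{lem:list} uses only $(m+1)$-wise independence of $\Tag$. Random polynomials over binary fields, with truncated outputs, provide both.

(ii) Use pseudorandom functions with independent keys. The quantity $\Err$ is the acceptance probability of a polynomial-size circuit with oracle access to $\Pad$ and $\Tag$, so it changes negligibly. The proofs of the bounds $1-\gamma$ have room for this change.

To treat $\Gap$, run training once. Let $r_1,r_2$ be the flags on two independent attacks, and $r_1',r_2'$ the flags on two independent natural questions. Then
\[
\E\Delta^2=\E[(r_1-r_1')(r_2-r_2')].
\]
The right side is the mean output of a polynomial-size oracle circuit with values in $\{-1,0,1\}$, so it also changes negligibly. Hence $\Gap\le(2^{1-n}+\negl(n))^{1/2}=\negl(n)$.
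\end{proof}

\section{Generation: Neither Attacks nor Defenses at an Exponential Gap}\label{sec:neither}

As GGS observed, an inference phase without private state is itself a defender in the TA protocol. The one in Theorem~\ref{thm:time} never errs, so no attacker satisfies Transferability against it. Together with item (ii) of that theorem, this proves the following.

\begin{corollary}[Neither an Attack nor a Defense]\label{cor:neither}
For every $S$ with $2n\le S\le2^{n/4}$ there are $b=\tilde O(S)$ and a task $\task$, learnable with zero error at constant size by a model of evaluation size $n+1$, such that the following hold for all $\varphi>0$.
\begin{enumerate}
\item For every attacker $A$, of any size, and all $c,s\in(0,1)$,
\[A\notin_\varphi\TA(\task,|A|,b,c,s).\]
\item For every static defender $B$ of size at most $2^{n/2}$ with $S_E\le S$, and all $\varepsilon,\delta\in(0,1)$,
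\[B\notin_\varphi\AD\big(\task,O(n),2^{n/2},\varepsilon,\delta,2^{-n/3},1-2^{-n/3}\big).\]
\end{enumerate}
\end{corollary}

For polynomial $S$, the opponents have polynomial size while the attack and the defense may be exponentially large. So no polynomial gap yields a dichotomy when $S_E\le b/\polylog(b)$. Theorem~\ref{thm:dichotomy} with $a=b$ yields one at a quadratic gap once $S_E=b\cdot\polylog(b)$ is allowed. This answers Question~2.

The same observation applies to Theorem~\ref{thm:nocap}. Its task has no TA with constant transferability, of any size, against defenders of some size $b=\Theta(\sqrt{nS})$. Yet every AD with constant parameters against attackers of a suitable size $a=O(S^{3/2})$ must be larger than $S=\Omega(db/n)$. The size $O(db)$ in Theorem~\ref{thm:dichotomy}(ii)(a) is therefore optimal up to a factor $O(n)$.

\section*{AI Disclosure}
This paper, including its statements and proofs, was written by an AI system.

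\begin{thebibliography}{99}\small

\bibitem[Alth\"ofer(1994)]{althofer}
I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.

\bibitem[Boneh et~al.(2006)]{bsw}
D.~Boneh, A.~Sahai, and B.~Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. In \emph{EUROCRYPT}, 2006.

\bibitem[Cherapanamjeri and Nelson(2020)]{cn}
Y.~Cherapanamjeri and J.~Nelson. On adaptive distance estimation. In \emph{NeurIPS}, 2020. arXiv:2010.11252.

\bibitem[Chor et~al.(1994)]{cfn}
B.~Chor, A.~Fiat, and M.~Naor. Tracing traitors. In \emph{CRYPTO}, 1994.

\bibitem[Garg et~al.(2022)]{garg}
S.~Garg, S.~Jha, S.~Mahloujifar, M.~Mahmoody, and M.~Wang. Overparameterization from computational constraints. arXiv:2208.12926, 2022.

\bibitem[von~zur Gathen and Gerhard(2013)]{vzgg}
J.~von~zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.

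\bibitem[Gluch, Goldwasser, and Struss(2025)]{ggs}
G.~Gluch, S.~Goldwasser, and A.~Struss. Does more compute make every adversarial attack transferable? arXiv:2504.20310, 2025.

\bibitem[Gluch et~al.(2024)]{gtnp}
G.~G{\l}uch, B.~Turan, S.~G. Nagarajan, and S.~Pokutta. The good, the bad and the ugly: Meta-analysis of watermarks, transferable attacks and adversarial defenses. arXiv:2410.08864, 2024. In \emph{NeurIPS}, 2025.

\bibitem[Goldreich et~al.(1986)]{ggm}
O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 33(4), 1986.

\bibitem[Hardt and Ullman(2014)]{hu}
M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014. arXiv:1408.1655.

\bibitem[H{\aa}stad et~al.(1999)]{hill}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28(4), 1999.

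\bibitem[Lipton and Young(1994)]{ly}
R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.

\bibitem[Lu(2004)]{lu}
C.-J. Lu. Encryption against storage-bounded adversaries from on-line strong extractors. \emph{Journal of Cryptology}, 17(1), 2004.

\bibitem[Maurer(1992)]{maurer}
U.~Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. \emph{Journal of Cryptology}, 5(1), 1992.

\bibitem[Nakkiran(2019)]{nakkiran}
P.~Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.

\bibitem[Naor et~al.(2001)]{nnl}
D.~Naor, M.~Naor, and J.~Lotspiech. Revocation and tracing schemes for stateless receivers. In \emph{CRYPTO}, 2001.

\bibitem[von Neumann(1928)]{vn}
J.~von Neumann. Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100, 1928.

\bibitem[Newman(1991)]{newman}
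I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2), 1991.

\bibitem[Nisan and Wigderson(1994)]{nw}
N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 49(2), 1994.

\bibitem[Vadhan(2004)]{vadhan}
S.~Vadhan. Constructing locally computable extractors and cryptosystems in the bounded-storage model. \emph{Journal of Cryptology}, 17(1), 2004.

\bibitem[Valiant(1976)]{valiant}
L.~G. Valiant. Universal circuits (preliminary report). In \emph{STOC}, 1976.

\bibitem[Zaremba et~al.(2025)]{zaremba}
W.~Zaremba et~al. Trading inference-time compute for adversarial robustness. arXiv:2501.18841, 2025.

\end{thebibliography}

\appendix
\section{Standard Tools}\label{app:tools}

\paragraph{Min-Max Theorem \citep{vn}.}
Every finite zero-sum game has a value. The maximizing player has a mixed strategy with expected payoff at least the value against every pure strategy. The minimizing player has one with expected payoff at most the value against every pure strategy.

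\paragraph{Universal Circuits \citep{valiant}.}
Fix $b$ and numbers of inputs and outputs, each at most $b$. There is a circuit $U$ of size $O(b\log b)$ such that every circuit of size at most $b$ with these inputs and outputs computes $U(P,\cdot)$ for some program $P$ of a fixed length $O(b\log b)$.

\paragraph{Field Arithmetic \citep{vzgg}.}
In a polynomial basis, multiplication in $\mathrm{GF}(2^k)$ has circuits of size $\tilde O(k)$.

\paragraph{Leftover Hash Lemma \citep{hill}.}
Let $H_\rho$ have $L$-bit outputs, with $\rho$ uniform in a finite set $\Omega$. Suppose that $\Pr_\rho[H_\rho(W)=H_\rho(W')]\le2^{-L}+\kappa$ for all $W\ne W'$. If $W$ is independent of $\rho$ and uniform on a set of at least $2^k$ elements, then $(\rho,H_\rho(W))$ is within statistical distance $\frac12\sqrt{2^L(2^{-k}+\kappa)}$ of uniform. Indeed, this pair has collision probability at most $(2^{-k}+2^{-L}+\kappa)/|\Omega|$, and the Cauchy--Schwarz inequality gives the bound.

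\paragraph{Pseudorandom Functions \citep{ggm,hill}.}
Suppose that one-way functions secure against polynomial-size circuits exist. Then for every polynomially bounded $k$ there is an efficiently computable keyed family of functions from $n$ bits to $k$ bits that no polynomial-size oracle circuit distinguishes from a uniformly random function with non-negligible advantage.

\end{document}
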